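\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,float,geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\clip}{\operatorname{clip}}

\title{Mat\'ern Bandit with Heavy Tails and Changing Arm Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of bandit optimization in a Mat\'ern space of smoothness $\nu$ when rewards have only a moment of order $1+\varepsilon$. For the fixed arm set $[0,1]^d$, the answer is $\Theta\big(T^{\frac{\nu+d\varepsilon}{\nu(1+\varepsilon)+d\varepsilon}}\big)$, with no logarithmic factor. This closes the gap left by Chowdhury and Gopalan in 2019. Next, we let an adaptive adversary choose the arm set of each round, and give one formula for the minimax regret, up to logarithms, in terms of the covering numbers of these sets. With $K$ arms per round, the resulting rate improves polynomially on both SupKernelUCB and SquareCB over a range of $K$, even for Gaussian noise. The main tool is the bisection scheme of Zheng, Wu, Zhou and Liu, in which each cell runs a robust linear model until its budget is exhausted. We spend this budget whenever the cell is offered, whether or not it is played.
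\end{abstract}

\section{Introduction}
In a bandit problem the player repeatedly selects an arm and sees only the reward of that arm. With many arms, learning requires a relation between their rewards. The linear bandit provides one through a finite feature vector. The kernel bandit is more flexible, since it only places the mean reward in a reproducing kernel Hilbert space (RKHS) \cite{srinivas}. For the Mat\'ern kernel on $[0,1]^d$ with sub-Gaussian noise, the minimax regret is $\widetilde\Theta(T^{\frac{\nu+d}{2\nu+d}})$ \cite{valko,scarlett,vakili}. This equals $\sqrt{\gamma_TT}$ up to logarithms, where $\gamma_T=\widetilde{\mathcal O}(T^{\frac{d}{2\nu+d}})$ is the information gain.

Less is known for heavy-tailed rewards. Chowdhury and Gopalan \cite{cg} assumed a bounded moment of order $1+\varepsilon$. They proved the lower bound $\Omega\big(T^{\frac{\nu+d\varepsilon}{\nu(1+\varepsilon)+d\varepsilon}}\big)$ and the upper bound $\widetilde{\mathcal O}(\gamma_TT^{\frac1{1+\varepsilon}})$, which need not be sublinear. Tajdini, Scarlett and Jamieson \cite{tsj} improved the upper bound to $\widetilde{\mathcal O}\big(T^{1-\frac{\varepsilon}{1+\varepsilon}\frac{2\nu}{2\nu+d}}\big)$. This is the best bound we know for general $\nu$, and it is polynomially larger than the lower bound for every $\varepsilon<1$.

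A second gap appears when the available arms change from round to round, as in contextual problems \cite{krause,valko}. With $K$ arms per round and light tails, SupKernelUCB \cite{valko} gives $\widetilde{\mathcal O}(T^{\frac{\nu+d}{2\nu+d}})$. SquareCB \cite{foster}, with online kernel regression \cite{zad} as its oracle, gives $\widetilde{\mathcal O}(\sqrt K\,T^{\frac{2\nu+3d}{4(\nu+d)}})$. The two bounds are incomparable, and the lower bound for the whole cube does not apply to small arm sets.

We close both gaps with an idea from the NB-EHM algorithm of Zheng, Wu, Zhou and Liu \cite{zheng}, who study Lipschitz rewards with a growth condition on a fixed ball. They give each cell of a partition a fresh, robust, one-pass parametric learner. The model error reaches this learner only through its sum of squares over the lifetime of the cell. It is therefore controlled by limiting that lifetime and then bisecting the cell. This mechanism suits the Mat\'ern space, whose norm bounds the \emph{sum over cells} of the squared model errors. A few cells may be fitted badly, but a finite lifetime keeps the adversary from using them for long.

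\subsection{Main Contributions}
We first construct a local learner whose guarantee does not require knowledge of its model error (Theorem~\ref{t:local}). This is needed because the RKHS norm does not reveal which cells are fitted badly.

Next, we treat the fixed cube. A piecewise polynomial algorithm matches the lower bound of \cite{cg} up to a constant factor, for all $\nu>0$ and $\varepsilon\in(0,1]$ (Theorem~\ref{t:fixed} and Corollary~\ref{c:cube}).

We then allow adversarial arm sets. In \cite{zheng} a cell ages only when it is played. Here that rule could leave an underestimated cell unplayed and unrefined forever. We instead share one unit of charge, in each round and at each depth, among the cells that meet the arm set. The resulting algorithm is minimax optimal up to logarithms for every covering profile (Theorems~\ref{t:bisect} and~\ref{t:minimax}). For example, with $K$ arms per round and Gaussian noise the minimax regret is
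\[
\widetilde\Theta\Big(\min\Big\{T^{\frac{\nu+d}{2\nu+d}},\;K^{\frac{d}{4(\nu+d)}}\,T^{\frac{2\nu+3d}{4(\nu+d)}}\Big\}\Big).
\]
This is polynomially below both earlier bounds whenever $K=T^{a}$ with $0<a<\frac{d}{2\nu+d}$.

\subsection{Related Work}
Truncated means entered bandit theory in \cite{bcl}. The logarithm in the finite-armed minimax bound was removed in \cite{moss} for light tails and in \cite{wei} for heavy tails, and our confidence schedule in Section~\ref{s:fixed} follows the same principle. Heavy-tailed linear bandits were studied in \cite{shao,lisun,huang,wang}. The last three papers rescale each observation by its uncertainty, as \cite{zheng} does and as we do. Lu et al.\ \cite{lu} solved the heavy-tailed Lipschitz bandit with locally constant models, which do not exploit smoothness beyond order one.

Under light tails, local kernel or polynomial models on a partition appear in \cite{janz,shekhar,liu}. Slivkins \cite{slivkins} refines a cover of the context space according to arrival counts. The approximation of Sobolev functions on adapted dyadic partitions goes back to Birman and Solomjak \cite{birman}. Elimination in layers is due to Auer \cite{auer}, and Takemura et al.\ \cite{takemura} showed that it tolerates unknown misspecification. Recently, Hu and Simchi-Levi \cite{hu} characterized the minimax regret of Sobolev kernel reinforcement learning in terms of the state and action dimensions. In view of their work, we claim no priority for the exponent of Corollary~\ref{c:slice} at $\varepsilon=1$.

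\section{Preliminaries}
Write $Q=[0,1]^d$ and $\|x\|_V=\sqrt{x^\top Vx}$. Let $\mathcal H$ be the RKHS on $Q$ of the Mat\'ern kernel with smoothness $\nu>0$, unit variance and a fixed length scale. For $\varepsilon\in(0,1]$ put
\[
p=1+\varepsilon,\qquad q=\frac{1+\varepsilon}{\varepsilon}\ge2,\qquad s=\nu+\frac d2 .
\]
The positive constants $c,C,c_0,c_1$ depend only on $d$, $\nu$ and the length scale. The values of $c$ and $C$ may change from line to line.

\subsection{Kernel Bandit with Heavy-tailed Rewards}
In round $t=1,\dots,T$, where $T\ge2$, an adversary presents a nonempty compact set $\X_t\subset Q$. This set may depend on the past and on the unknown function $f$. The player selects $X_t\in\X_t$ and receives $r_t$. Let $\F_{t-1}$ contain everything that precedes $r_t$, including $\X_t$ and $X_t$. All selections are taken to be measurable. The regret is
\[
\R(T)=\sum_{t=1}^T\Big(\max_{x\in\X_t}f(x)-f(X_t)\Big).
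\]

\begin{assumption}\label{a:model}
We have $\|f\|_{\mathcal H}\le B$. Whichever arm is selected, $\E[r_t\mid\F_{t-1}]=f(X_t)$ and $\E[|r_t|^p\mid\F_{t-1}]\le M^p$. The parameters $B,M,\varepsilon,T$ and the kernel are known.
\end{assumption}

This is the reward model of \cite{cg}, and it is in force throughout. It gives $|f|\le\min\{B,M\}$ on $\X_t$. If instead the central moment of order $p$ is at most $\sigma^p$, the assumption holds with $M=\sigma+B$. The minimax regret $\R^*(T)$ is the infimum over policies of the worst-case value of $\E[\R(T)]$, for the class of arm sets under discussion.

\subsection{Polynomial Lifting and Clipping}
\begin{definition}
Let $\D_j$ be the partition of $Q$ into $2^{dj}$ dyadic cubes of side $2^{-j}$, taken half-open except at the upper faces of $Q$. Its elements are the \textbf{cells of depth $j$}. Bisection replaces a cell by its $2^d$ \textbf{children} in $\D_{j+1}$.
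\end{definition}

The affine lifting of \cite{zheng} appends a constant to the arm. We use all monomials of degree less than $s$. Let $D$ be their number. For $A\in\D_j$ with lower corner $x_A$, define
\[
\phi_A(x)=D^{-1/2}\big((2^j(x-x_A))^\alpha\big)_{|\alpha|<s},\qquad x\in\overline A ,
\]
so that $\|\phi_A(x)\|_2\le1$.

\begin{lemma}[square-summable model error]\label{l:lift}
Every cell $A$ has a vector $\theta_A$ with $\|\theta_A\|_2\le c_0B$ such that the errors $\zeta_A=\max_{\overline A}|f-\langle\theta_A,\phi_A\rangle|$ satisfy
\[
\sum_{A\in\D_j}\zeta_A^2\le c_0^2B^2\,2^{-2j\nu}\qquad\text{for all }j\ge0 .
\]
\end{lemma}

For each level $l=0,1,\dots$, define an accuracy, a sample size and a threshold by
\[
\eta_l=2^{-l}M,\qquad n_l=2^{lq},\qquad \tau_l=n_l\eta_l .
\]
Let $\clip_l(r)=\max\{-\tau_l,\min\{r,\tau_l\}\}$. Since $(p-1)(q-1)=1$, the clipped reward $y=\clip_l(r_t)$ satisfies
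\begin{equation}\label{e:clip}
\big|\E[y\mid\F_{t-1}]-f(X_t)\big|\le M^p\tau_l^{1-p}=\eta_l,\qquad
\E[y^2\mid\F_{t-1}]\le M^p\tau_l^{2-p}=n_l\eta_l^2 .
\end{equation}

Both bandit algorithms below take as input a depth $i\ge1$ with $2^{di}\le T$. We write
\begin{equation}\label{e:NL}
N=2^{di},\qquad L=\big\lfloor q^{-1}\log_2(T/N)\big\rfloor,\qquad a_i=M\,(2^{di}/T)^{1/q},
\end{equation}
and note that $Nn_L\le T$ and $\eta_L\le2a_i$.

\section{Clipped Weighted Regression in One Cell}
Algorithm~\ref{alg:local} estimates $f$ on a single cell at a single level. It accepts observations only at points where it is uncertain, and rescales each one so that its leverage is exactly $1/n_l$. It stores no past data.

\begin{algorithm}[H]
\caption{Clipped Weighted Regression, CWR$(A,l)$}\label{alg:local}
\begin{algorithmic}[1]
\State initialize $\lambda=(M/(c_0B))^2$, $V=\lambda I_D$ and $\theta=0$
\State \textbf{prediction:} $\widehat f_{A,l}(x)=\langle\theta,\phi_A(x)\rangle$; call $x\in A$ \emph{known} if $\|\phi_A(x)\|_{V^{-1}}^2\le1/n_l$
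\State \textbf{update} with reward $r_t$ at a point $X_t\in A$ that is not known:
\State \quad set $\phi=\phi_A(X_t)$ and $\sigma_t^2=n_l\|\phi\|^2_{V^{-1}}$
\State \quad set $V\gets V+\sigma_t^{-2}\phi\phi^\top$, then $\theta\gets\theta+\sigma_t^{-2}V^{-1}\phi\,\big(\clip_l(r_t)-\langle\theta,\phi\rangle\big)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:local}
Let $\iota\ge\max\{1,D\log_2(1+T/\lambda)\}$, and suppose that the decision to update in round $t$ is $\F_{t-1}$-measurable. Then CWR$(A,l)$ is updated at most $\iota n_l$ times. With probability at least $1-2e^{-\iota}$, at all times and at all known points $x$,
\[
|\widehat f_{A,l}(x)-f(x)|\le5\iota\,(\eta_l+\zeta_A).
\]
\end{theorem}

\section{Piecewise Kernel Bandit}\label{s:fixed}
In this section $\X_t=Q$ for all $t$. A fixed partition is then sufficient. Moreover, the player can choose where to sample, so regression can be replaced by interpolation, which saves the logarithms.

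Every nonempty compact set $S\subset\overline A$ has a \emph{barycentric spanner} \cite{ak}. This is a set $G\subset S$ of at most $D$ points with linearly independent features such that
\[
\phi_A(x)=\sum_{z\in G}\omega_z(x)\phi_A(z),\qquad|\omega_z(x)|\le1\quad\text{for all }x\in S.
\]
It is obtained by maximizing the absolute determinant in the span of $\phi_A(S)$ and applying Cramer's rule.

Each cell passes through stages $k=0,1,\dots$, with parameters
\begin{gather*}
l(k)=\min\{k,L\},\qquad u_k=1+|k-L|,\qquad m_k=\lceil u_kn_{l(k)}\rceil,\\
w_k=3D\eta_{l(k)}+(D+1)c_0B2^{-i\nu}.
\end{gather*}
The confidence parameter $u_k$ is of constant order near stage $L$, where most of the exploration cost is paid.

\begin{algorithm}[H]
\caption{Piecewise Kernel Bandit (PKB)}\label{alg:fixed}
\begin{algorithmic}[1]
\Require depth $i\ge1$ with $2^{di}\le T$
\State for each $A\in\D_i$, set $S_A=\overline A$, $k_A=0$ and $I_A=+\infty$
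\While{rounds remain}
\State select a cell $A$ with the largest index $I_A$, and let $k=k_A$
\State play each point $z$ of a barycentric spanner $G$ of $S_A$ exactly $m_k$ times
\State let $\bar y_z$ be the average of $\clip_{l(k)}(r_t)$ over these plays, and let $g=\sum_{z\in G}\bar y_z\,\omega_z$
\State set $g^*=\max_{S_A}g$ and $I_A\gets g^*+w_k$
\State set $S_A\gets\{x\in S_A:g(x)\ge g^*-2w_k\}$ and $k_A\gets k+1$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:fixed}
PKB satisfies $\E[\R(T)]\le CT\,(a_i+B2^{-i\nu})$.
\end{theorem}

Optimizing $i$ settles the problem of \cite{cg}, including the dependence on $B$ and $M$.

\begin{corollary}\label{c:cube}
For the fixed arm set $Q$, up to factors $c$ and $C$,
\[
\R^*(T)\asymp\min\Big\{MT,\;BT,\;B^{\frac{d}{q\nu+d}}M^{\frac{q\nu}{q\nu+d}}\,T^{\frac{\nu+d\varepsilon}{\nu(1+\varepsilon)+d\varepsilon}}\Big\}.
\]
\end{corollary}

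For instance, take $\nu=5/2$, $d=5$ and $\varepsilon=1/2$. The upper bound of \cite{cg} is then vacuous, that of \cite{tsj} is $\widetilde{\mathcal O}(T^{5/6})$, and the minimax regret is $\Theta(T^{4/5})$.

\section{Kernel Bandit with Changing Arm Sets}
\subsection{Bisection Driven by Offers}
We measure the size of the arm sets at every scale.

\begin{definition}
A \textbf{profile} is a sequence $(K_j)_{j\ge0}$ with $K_0=1$, $K_1\ge2$ and $K_j\le K_{j+1}\le2^dK_j$.
\end{definition}

\begin{assumption}\label{a:profile}
For all $t$ and $j$, the set $\X_t$ meets at most $K_j$ cells of depth $j$.
\end{assumption}

There are three basic examples.
\begin{itemize}
\item[(E1)] Arbitrary arm sets, including $Q$ itself: $K_j=2^{dj}$.
\item[(E2)] At most $K\ge2$ arms per round \cite{valko}: $K_j=\min\{K,2^{dj}\}$.
\item[(E3)] Slices $\X_t=\{z_t\}\times[0,1]^{d_a}$, with a context $z_t\in[0,1]^{d_c}$, $d=d_c+d_a$ and $d_a\ge1$ \cite{krause}: $K_j=2^{d_aj}$.
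\end{itemize}

Algorithm~\ref{alg:bisect} maintains a partition of $Q$ into \emph{active} cells, and $A(x)$ denotes the active cell containing $x$. A cell is \emph{offered} in round $t$ if it is active and meets $\X_t$. When a cell $A$ becomes active, it has charge zero and fresh learners CWR$(A,l)$ for $l=1,\dots,L$. We set
\[
J=i+\lceil\nu^{-1}\log_2T\rceil,\qquad
\iota=\max\big\{D\log_2(1+T/\lambda),\ \log(2^{d(J+1)+1}T^2)\big\},\qquad\beta=5\iota .
\]
Observe that $J\le C\iota$ and $\iota\le C\log(T(1+B/M))$.

\begin{algorithm}[H]
\caption{Offer-Budgeted Bisection (OBB)}\label{alg:bisect}
\begin{algorithmic}[1]
\Require depth $i\ge1$ with $2^{di}\le T$
\State activate all cells of depth $i$
\For{$t=1,\dots,T$}
\State set $S_0=\X_t$
\For{$l=1,\dots,L$}
\If{some $x\in S_{l-1}$ is not known to CWR$(A(x),l)$}
\State play such an $x$, update that learner only, and leave the inner loop
\EndIf
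\State let $g_l(x)=\widehat f_{A(x),l}(x)$ and $S_l=\{x\in S_{l-1}:g_l(x)\ge\sup_{S_{l-1}}g_l-3\beta\eta_l\}$
\EndFor
\State if no arm has been played in this round, play any arm of $S_L$
\State for each $j<J$, let $N_{t,j}$ be the number of offered cells of depth $j$
\State add $1/N_{t,j}$ to the charge of each offered cell of depth $j<J$
\State replace each active cell whose charge is at least $T/N$ by its children
\EndFor
\end{algorithmic}
\end{algorithm}

For a finite arm set, one round takes $\mathcal O(|\X_t|\log T)$ arithmetic operations. The profile is needed only to choose $i$. It enters the regret through
\[
b_i=B\,\max_{j\ge i}\;2^{-j\nu}\sqrt{\min\{1,\,K_j2^{-di}\}} .
\]

\begin{theorem}\label{t:bisect}
Under Assumption~\ref{a:profile}, OBB satisfies $\R(T)\le C\iota^3\,T\,(a_i+b_i)$ with probability at least $1-1/T$. The same bound holds for $\E[\R(T)]$.
\end{theorem}

Compared with Theorem~\ref{t:fixed}, the gain is the square root in $b_i$. It comes from combining the sum of squares in Lemma~\ref{l:lift} with the bounded charge of each cell.

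\subsection{Lower Bound and General Form}
With $a_i$ defined by \eqref{e:NL} for all $i\ge1$, put
\[
\Delta_*=\max_{i\ge1}\;\min\{M,\,a_i,\,b_i\}.
\]

\begin{theorem}\label{t:minimax}
For every profile, the minimax regret under Assumption~\ref{a:profile} satisfies
\[
c\,T\Delta_*\le\R^*(T)\le C\log^3\!\big(T(1+B/M)\big)\,T\Delta_* .
\]
The lower bound holds for arm sets fixed in advance. In (E1) these may all be $Q$, and in (E3) they may be full slices. For $\varepsilon=1$ it also holds with Gaussian noise.
\end{theorem}

In the next two statements $B$ and $M$ are fixed.

\begin{corollary}\label{c:K}
With at most $K\ge2$ arms per round,
\[
\R^*(T)=\widetilde\Theta\Big(\min\Big\{T^{1-\frac{\nu}{q\nu+d}},\;K^{\frac{d}{2(qs+d)}}\,T^{1-\frac{s}{qs+d}}\Big\}\Big).
\]
\end{corollary}

\begin{corollary}\label{c:slice}
With adversarial contexts in $[0,1]^{d_c}$ and actions in $[0,1]^{d_a}$,
\[
\R^*(T)=\widetilde\Theta\big(T^{1-\frac1{q+\chi}}\big),\qquad\chi=\max\Big\{\frac{d_a}{\nu},\;\frac{2d}{2\nu+d_c}\Big\}.
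\]
\end{corollary}

When $d_a\ge2\nu$ we have $\chi=d_a/\nu$, so the contexts do not affect the exponent at all.

\section{Conclusion and Future Work}
Robust local models give the minimax regret of the heavy-tailed Mat\'ern bandit on the cube up to constants. Bisection with a budget on offers extends the answer, up to logarithms, to adversarial arm sets of any profile. Three questions remain. We have not determined the exact logarithmic factor for changing arm sets. Under a central moment bound, our rates are sharp in $T$ and $K$, but need not be sharp in $\sigma$ when $\sigma\ll B$. Finally, our proofs use local polynomial approximation, so they do not cover kernels described only by their eigenvalue decay.

\appendix
\section{Useful Properties of the Mat\'ern Space}
For a cube $A$ and integer $s$, let $|f|_{s,A}^2=\sum_{|\alpha|=s}\int_A|\partial^\alpha f|^2$. For noninteger $s$, let
\[
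|f|_{s,A}^2=\sum_{|\alpha|=\lfloor s\rfloor}\int_A\int_A\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|^2}{\|x-y\|_2^{d+2(s-\lfloor s\rfloor)}}\,dx\,dy .
\]
We use two standard facts.
\begin{itemize}
\item[(F1)] The space $\mathcal H$ equals the Sobolev space $H^s(Q)$, with equivalent norms \cite{kanagawa}. In particular $|f|_{s,Q}\le C\|f\|_{\mathcal H}$, and $\|F|_Q\|_{\mathcal H}\le C\|F\|_{H^s(\mathbb R^d)}$ for $F\in H^s(\mathbb R^d)$.
\item[(F2)] Since $s>d/2$, for every $g\in H^s(Q)$ there is a polynomial $P$ of degree less than $s$ with $\max_Q|g-P|\le C|g|_{s,Q}$. This is the Bramble--Hilbert lemma followed by the Sobolev embedding \cite{birman,dupont}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{l:lift}]
For $A\in\D_j$ let $g(y)=f(x_A+2^{-j}y)$. A change of variables gives $|g|_{s,Q}=2^{-j\nu}|f|_{s,A}$. Let $\theta_A$ be $\sqrt D$ times the coefficient vector of the polynomial $P$ in (F2). Then $\zeta_A\le C2^{-j\nu}|f|_{s,A}$. The cells are disjoint, so
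\[
\sum_{A\in\D_j}|f|_{s,A}^2\le|f|_{s,Q}^2\le CB^2 .
\]
Finally, $\max_Q|P|\le B+\zeta_A\le CB$. All norms on the polynomials of degree less than $s$ are equivalent, so $\|\theta_A\|_2\le CB$.
\end{proof}

Fix a smooth function $h$ with compact support in $(-\frac12,\frac12)^d$ such that $0\le h\le1$ and $h(0)=1$. For $A\in\D_j$ with center $z_A$, put $h_A(x)=h(2^j(x-z_A))$.

\begin{lemma}[sums of bumps]\label{l:bump}
If $A_1,\dots,A_m\in\D_j$ are distinct, then $\|h_{A_1}+\dots+h_{A_m}\|_{\mathcal H}\le c_1\sqrt m\,2^{j\nu}$.
\end{lemma}
\begin{proof}
Let $F$ be the sum. Its terms have disjoint supports, so $\|F\|^2_{H^r(\mathbb R^d)}\le Cm2^{j(2r-d)}$ for the integers $r=0$ and $r=\lceil s\rceil$. H\"older's inequality on the Fourier side gives the same bound for $r=s$. Now apply (F1).
\end{proof}

\section{Proof of Theorem~\ref{t:local}}
\begin{proof}
We drop the index $l$. All sums run over the update rounds so far. Put $\psi_t=\phi_A(X_t)/\sigma_t$. An update occurs only at a point that is not known, so $\sigma_t>1$. With $V$ taken just before the update, $\|\psi_t\|_{V^{-1}}^2=1/n$.

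\emph{Number of updates.} Each update multiplies $\det V$ by $1+1/n\ge2^{1/n}$. The determinant starts at $\lambda^D$ and never exceeds $(\lambda+T)^D$. Hence the number $m$ of updates satisfies $m\le nD\log_2(1+T/\lambda)\le\iota n$.

\emph{Error decomposition.} Induction gives $V\theta=\sum_t\psi_t\clip(r_t)/\sigma_t$. By \eqref{e:clip} and $\sigma_t>1$, we can write
\[
\clip(r_t)/\sigma_t=\langle\theta_A,\psi_t\rangle+\delta_t+\xi_t,
\]
where $|\delta_t|\le\eta+\zeta_A$, $\E[\xi_t\mid\F_{t-1}]=0$, $|\xi_t|\le2n\eta$ and $\E[\xi_t^2\mid\F_{t-1}]\le n\eta^2$. With $W=\sum_t\psi_t\xi_t$,
\begin{equation}\label{e:dec}
\|\theta-\theta_A\|_V\le\sqrt\lambda\,\|\theta_A\|_2+\Big\|\sum_t\psi_t\delta_t\Big\|_{V^{-1}}+\|W\|_{V^{-1}} .
\end{equation}
The first term is at most $M$, and $M\le\eta\sqrt n$ because $q\ge2$. Since $\sum_t\psi_t\psi_t^\top\preceq V$, the second term is at most $(\sum_t\delta_t^2)^{1/2}\le\sqrt{\iota n}\,(\eta+\zeta_A)$.

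\emph{Noise term.} We use the potential $\Phi(x)=\cosh\|x\|_2$ of Pinelis \cite{pinelis}. The eigenvalues of its Hessian are $\cosh\|x\|_2$ and $\sinh\|x\|_2/\|x\|_2$, and both are at most $\Phi(x)$. Also $\Phi(x+w)\le e^{\|w\|_2}\Phi(x)$. Taylor's formula and the inequality $e^z-1-z\le z^2$ on $[0,1]$ give
\[
\Phi(x+w)\le\Phi(x)+\langle\nabla\Phi(x),w\rangle+\Phi(x)\|w\|_2^2\qquad\text{for }\|w\|_2\le1 .
\]
At an update, take $x=V^{-1/2}W/(2\eta\sqrt n)$ and $w=V^{-1/2}\psi_t\xi_t/(2\eta\sqrt n)$, using the old values of $V$ and $W$. Conditionally on $\F_{t-1}$, the vector $w$ has mean zero, $\|w\|_2\le1$ and $\E\|w\|_2^2\le1/(4n)$. Replacing the old $V$ by the new one can only decrease $\|\cdot\|_{V^{-1}}$. Therefore
\[
e^{-m/(4n)}\cosh\Big(\frac{\|W\|_{V^{-1}}}{2\eta\sqrt n}\Big)
\]
is a nonnegative supermartingale that starts at $1$. By Ville's inequality it stays below $e^\iota/2$ with probability at least $1-2e^{-\iota}$. On this event, $m\le\iota n$ gives $\|W\|_{V^{-1}}\le\frac52\iota\eta\sqrt n$ at all times.

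If $x$ is known, the Cauchy--Schwarz inequality and \eqref{e:dec} now give
\[
|\widehat f_{A,l}(x)-f(x)|\le\zeta_A+\frac{\|\theta-\theta_A\|_V}{\sqrt n}
\le\zeta_A+\eta+\sqrt\iota\,(\eta+\zeta_A)+\tfrac52\iota\eta\le5\iota(\eta+\zeta_A).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{t:fixed}}
\begin{proof}
\emph{Error of one stage.} Consider stage $k$ of a cell $A$ and condition on the past at its start. Write $\eta,n,\tau$ for the parameters of level $l(k)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, \eqref{e:clip} shows that a clipped reward $y$ at a point $z$ satisfies
\[
\E[e^{\pm y/\tau}\mid\F_{t-1}]\le\exp\big((\pm f(z)+2\eta)/\tau\big).
\]
We have $m_k\eta/\tau=m_k/n\ge u_k$, so Markov's inequality gives
\begin{equation}\label{e:tail}
\mathbb P\big(|\bar y_z-f(z)|>(2+x)\eta\big)\le2e^{-u_kx}\qquad\text{for }x\ge0 .
\end{equation}
Let $E_{A,k}$ be the maximum of $|g-f|$ over the set $S_A$ with which the stage begins. The spanner reproduces $\langle\theta_A,\phi_A\rangle$ exactly, and $\zeta_A\le c_0B2^{-i\nu}$. Hence
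\[
E_{A,k}\le D\max_{z\in G}|\bar y_z-f(z)|+(D+1)c_0B2^{-i\nu}.
\]
For $x\ge1$ we have $3x\ge2+x$, so \eqref{e:tail} gives $\mathbb P(E_{A,k}>xw_k)\le2De^{-u_kx}$. Define $Y_{A,k}=E_{A,k}\mathbf 1\{E_{A,k}>w_k\}$, with $Y_{A,k}=0$ if the stage is not completed. Integrating the tail yields
\begin{equation}\label{e:Y}
\E[Y_{A,k}]\le4Dw_ke^{-u_k}.
\end{equation}

\emph{Index of an optimal cell.} Let $A^*$ contain a maximizer of $f$, and let $f^*=\max_Qf$. Let $\mu_k$ be the maximum of $f$ on $S_{A^*}$ before stage $k$, so that $\mu_0=f^*$. If $E_{A^*,k}\le w_k$, a maximizer of $f$ on $S_{A^*}$ survives the stage. In any case a maximizer of $g$ survives. Thus $\mu_{k+1}\ge\mu_k-2Y_{A^*,k}$. The index after stage $k$ is at least $\mu_k-E_{A^*,k}+w_k\ge\mu_k-Y_{A^*,k}$. It follows that, at all times,
\[
I_{A^*}\ge f^*-Z,\qquad\text{where }Z=2\sum_{k\ge0}Y_{A^*,k}.
\]

\emph{Regret of one play.} Suppose that $x$ is played in stage $k+1$ of a cell $A$. Then $x$ survived stage $k$, so $f(x)\ge I_A-3w_k-E_{A,k}$. The selection rule gives $I_A\ge I_{A^*}$. Hence
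\[
f^*-f(x)\le Z+4w_k+Y_{A,k}.
\]
Stage $0$ of a cell has at most $D(1+L)$ plays, each with regret at most $2M$. Since $(1+L)M\le2^LM\le n_L\eta_L$ and $Nn_L\le T$, these initial stages cost at most $2DT\eta_L$ in total.

\emph{Summation.} We have $w_k=w_L$ for $k\ge L$. Using \eqref{e:Y},
\begin{align*}
\E[\R(T)]\le{}&2DT\eta_L+T\,\E[Z]+4Tw_L\\
&+4ND\sum_{k<L}m_{k+1}w_k+4ND^2\sum_{k\ge0}m_{k+1}w_ke^{-u_k}.
\end{align*}
The definitions and $q\ge2$ give
\[
w_k\le2^{(L-k)_+}w_L,\qquad m_{k+1}\le2u_{k+1}n_{l(k+1)}\le16\,u_k\,4^{-(L-k)_+}n_L .
\]
Since $u_k=1+|k-L|$, both sums are at most $Cn_Lw_L$. Since $2<e$, \eqref{e:Y} also gives $\E[Z]\le Cw_L$. Using $Nn_L\le T$ and $\eta_L\le2a_i$, we obtain
\[
\E[\R(T)]\le CTw_L\le CT(a_i+B2^{-i\nu}).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{t:bisect}}
Let $\bar\zeta_t$ be the largest value of $\zeta_A$ among the cells offered in round $t$. The first lemma holds on every sample path.

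\begin{lemma}[budget control]\label{l:budget}
At most $2^dN$ cells of any one depth are ever active. Moreover, $\sum_{t=1}^T\bar\zeta_t\le CJTb_i$.
\end{lemma}
\begin{proof}
The cells of depth $j$ receive a total charge of at most $1$ in each round. A bisection requires charge $T/N$, so at most $N$ of them are bisected. There are $N$ initial cells, and the first claim follows. In particular, $N_{t,j}\le\min\{K_j,2^dN\}$.

Let $\bar\zeta_{t,j}$ be the largest error among the offered cells of depth $j$, or zero if there are none. Fix $j$ with $i\le j<J$. The final charge of any cell is less than $T/N+1\le2T/N$. Summing over the rounds with $N_{t,j}\ge1$ and using Lemma~\ref{l:lift},
\[
\sum_t\frac{\bar\zeta_{t,j}^{\,2}}{N_{t,j}}
\le\sum_{A\in\D_j}\zeta_A^2\sum_{t:\,A\text{ offered}}\frac1{N_{t,j}}
\le\frac{2T}{N}\,c_0^2B^22^{-2j\nu}.
\]
By the Cauchy--Schwarz inequality,
\[
\sum_t\bar\zeta_{t,j}\le\sqrt{T\min\{K_j,2^dN\}}\,\sqrt{\frac{2T}{N}}\;c_0B2^{-j\nu}\le CTb_i .
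\]
At the last depth, $\bar\zeta_{t,J}\le c_0B2^{-J\nu}\le c_0B2^{-i\nu}/T\le c_0b_i$, because $b_i\ge B2^{-i\nu}N^{-1/2}$. It remains to use $\bar\zeta_t\le\sum_{j=i}^J\bar\zeta_{t,j}$.
\end{proof}

There are at most $2^{d(J+1)}$ cells of depth at most $J$, and $L\le T$. By the choice of $\iota$, the conclusion of Theorem~\ref{t:local} holds for all learners at once on an event $\mathcal E$ of probability at least $1-1/T$.

\begin{lemma}[elimination control]\label{l:elim}
On $\mathcal E$, if $S_l$ is formed in round $t$ and $x\in S_l$, then
\[
\max_{\X_t}f-f(x)\le5\beta\eta_l+12\beta\bar\zeta_t .
\]
\end{lemma}
\begin{proof}
For $l=0$ the gap is at most $2M=2\eta_0$. Let $l\ge1$ and write $\mu_l=\sup_{S_l}f$. All points of $S_{l-1}$ are known at level $l$, so $|g_l-f|\le E_l:=\beta(\eta_l+\bar\zeta_t)$ on $S_{l-1}$. Every $x\in S_l$ therefore satisfies
\begin{equation}\label{e:surv}
f(x)\ge\mu_{l-1}-3\beta\eta_l-2E_l=\mu_{l-1}-5\beta\eta_l-2\beta\bar\zeta_t .
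\end{equation}
If $\bar\zeta_t<\eta_l/2$, then $2E_l<3\beta\eta_l$. In that case every point of $S_{l-1}$ whose value is close enough to $\mu_{l-1}$ survives, so $\mu_l=\mu_{l-1}$.

Let $l'\ge1$ be the first level with $\bar\zeta_t\ge\eta_{l'}/2$, or $\infty$ if there is none. For $l\le l'$ we have $\mu_{l-1}=\mu_0$, and \eqref{e:surv} gives the claim. For $l>l'$ we have $S_l\subset S_{l'}$, and \eqref{e:surv} at level $l'$ bounds the gap by $12\beta\bar\zeta_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bisect}]
Work on $\mathcal E$. A round with no update plays an arm of $S_L$. A round with an update at level $l$ plays an arm of $S_{l-1}$. By Lemma~\ref{l:budget} and Theorem~\ref{t:local}, there are at most $2^dNJ\iota n_l$ updates at level $l$. Lemma~\ref{l:elim} gives
\[
\R(T)\le5\beta T\eta_L+5\beta\,2^dNJ\iota\sum_{l=1}^Ln_l\eta_{l-1}+12\beta\sum_{t=1}^T\bar\zeta_t .
\]
The products $n_l\eta_l$ grow by the factor $2^{q-1}\ge2$, so the first sum is at most $4n_L\eta_L\le4T\eta_L/N$. Lemma~\ref{l:budget} bounds the second sum. Since $\eta_L\le2a_i$ and $J\le C\iota$, we get $\R(T)\le C\iota^3T(a_i+b_i)$.

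The complement of $\mathcal E$ contributes at most $2M\le2Ta_i$ to the expectation.
\end{proof}

\section{Proof of Theorem~\ref{t:minimax}}
The lower bound places independent copies of the usual finite-armed construction \cite{acfs,bcl} on disjoint groups of cells.

\begin{lemma}[independent blocks]\label{l:lower}
Take $m\le T$ disjoint groups, each consisting of $K'\ge2$ cells of depth $j$. For $g=1,\dots,m$, let $\mathcal Y_g\subset Q$ be a compact set that contains the centers of the cells of group $g$ and avoids the interiors of the cells of the other groups. Put
\[
\Delta=\min\Big\{\frac M2,\;\frac M2\Big(\frac{mK'}{T}\Big)^{1/q},\;\frac{B2^{-j\nu}}{c_1\sqrt m}\Big\}.
\]
There is a fixed sequence of arm sets from $\{\mathcal Y_g\}$ on which every policy has worst-case expected regret at least $T\Delta/10$.
\end{lemma}
\begin{proof}
Present $\mathcal Y_1,\dots,\mathcal Y_m$ in consecutive blocks of $n=\lfloor T/m\rfloor$ rounds. In any remaining rounds present $\mathcal Y_m$, and ignore their regret. Draw one cell $A_g$ uniformly from each group, independently, and let $f=\Delta\sum_gh_{A_g}$. Lemma~\ref{l:bump} gives $\|f\|_{\mathcal H}\le B$.

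Let $\rho=(2\Delta/M)^q$, so that $\rho\le\min\{1,K'/n\}$. The reward at $x$ equals $\pm2\Delta/\rho$ with probabilities $\frac\rho2\big(1\pm\frac{f(x)}{2\Delta}\big)$, and equals $0$ otherwise. Its mean is $f(x)$, and its absolute moment of order $p$ is $(2\Delta)^p\rho^{1-p}=M^p$. Write $P_y$ for this law when $f(x)=y$. For $0\le y\le\Delta$,
\[
\mathrm{KL}(P_0\,\|\,P_y)=-\frac\rho2\log\Big(1-\frac{y^2}{4\Delta^2}\Big)\le\frac\rho6 .
\]
When $\varepsilon=1$ we may instead take $P_y=\mathcal N(y,3M^2/4)$. Its second moment is at most $M^2$, and it satisfies the same divergence bound.

Fix $g$ and condition on the cells drawn from the other groups. For a cell $A$ of group $g$, let $T_A$ count the plays in the interior of $A$ during block $g$. Write $\E_A$ for the expectation when $A_g=A$, and $\E_0$ for the expectation when the bump of group $g$ is removed. Up to the end of block $g$, the reward laws in these two environments differ only at the plays counted by $T_A$. The chain rule and Pinsker's inequality give
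\[
\E_A[T_A]\le\E_0[T_A]+n\sqrt{\rho\,\E_0[T_A]/12}.
\]
Since $\sum_AT_A\le n$, Jensen's inequality yields
\[
\frac1{K'}\sum_A\E_A[T_A]\le\frac n{K'}+n\sqrt{\frac{\rho n}{12K'}}\le\frac{4n}5 .
\]
In block $g$, each play outside the interior of $A_g$ has regret $\Delta$. Each block therefore has expected regret at least $n\Delta/5$. Since $mn\ge T/2$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:minimax}]
\emph{Lower bound.} Fix $1\le i\le j$ and let $N=2^{di}$. Put $k_r=\lfloor\log_2K_r\rfloor$, so that $k_0=0$ and $0\le k_r-k_{r-1}\le d$. A cell of depth $j$ is specified by $d$ bits at each depth $r=1,\dots,j$. Declare $k_r-k_{r-1}$ of the bits at depth $r$ to be free, and put two cells in the same class if all their other bits agree. This gives $2^{dj-k_j}$ classes of $2^{k_j}$ cells. For $r\le j$, each class lies within $2^{k_r}\le K_r$ cells of depth $r$.

Let $K'=\min\{2^{k_j},N\}\ge2$ and $m=\min\{N/K',T\}$. Then $m\le2^{dj-k_j}$. Choose $m$ classes and a group of $K'$ cells in each, and let $\mathcal Y_g$ be the set of centers of group $g$. These sets satisfy Assumption~\ref{a:profile}. For depths $r\le j$ this holds by construction, and for $r>j$ it holds because $K'\le K_r$.

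In (E3) we declare the action bits to be free, and $\mathcal Y_g$ can be enlarged to the slice through its points. In (E1) we have $m=1$, and $\mathcal Y_1$ can be enlarged to $Q$.

We have $mK'\ge\min\{N,T\}$ and $1/m\ge K'/N\ge\frac12\min\{1,K_j/N\}$. Lemma~\ref{l:lower} thus gives
\[
\R^*(T)\ge cT\min\Big\{M,\;a_i,\;B2^{-j\nu}\sqrt{\min\{1,K_j/N\}}\Big\}.
\]
Maximizing over $j$ and $i$ gives $\R^*(T)\ge cT\Delta_*$.

\emph{Upper bound.} Let $i^*\ge1$ be the least index with $a_{i^*}\ge b_{i^*}$. It exists because $a_i\to\infty$ and $b_i\le B$. If $i^*=1$, then $\Delta_*\ge\min\{M,b_1\}\ge c\min\{M,B\}$. If $i^*\ge2$, then $a_{i^*-1}<b_{i^*-1}$, and so
\begin{equation}\label{e:cross}
\Delta_*\ge\min\{M,a_{i^*-1}\}\ge2^{-d/2}\min\{M,a_{i^*}\}.
\end{equation}
Consequently, if $i^*=1$ or $2^{di^*}>T$, the trivial bound $2T\min\{M,B\}$ is at most $CT\Delta_*$. In the remaining case $a_{i^*}\le M$, and \eqref{e:cross} gives $a_{i^*}+b_{i^*}\le C\Delta_*$. We then apply Theorem~\ref{t:bisect} with $i=i^*$.
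\end{proof}

\section{Proofs of the Corollaries}
\begin{proof}[Proof of Corollary~\ref{c:cube}]
In (E1) we have $b_i=B2^{-i\nu}$. Using Theorem~\ref{t:fixed} in place of Theorem~\ref{t:bisect} in the preceding proof gives $\R^*(T)\asymp T\Delta_*$. The weighted geometric mean
\[
\Gamma=a_i^{\frac{q\nu}{q\nu+d}}\,b_i^{\frac{d}{q\nu+d}}=B^{\frac{d}{q\nu+d}}M^{\frac{q\nu}{q\nu+d}}T^{-\frac{\nu}{q\nu+d}}
\]
does not depend on $i$ and lies between $a_i$ and $b_i$. Hence $\Delta_*\le\min\{M,B,\Gamma\}$. Conversely, $a_{i^*}\ge\Gamma$, so \eqref{e:cross} and the case $i^*=1$ give $\Delta_*\ge c\min\{M,B,\Gamma\}$. Finally,
\[
1-\frac{\nu}{q\nu+d}=\frac{\nu+d\varepsilon}{\nu(1+\varepsilon)+d\varepsilon}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{c:K} and~\ref{c:slice}]
Replacing $B$ and $M$ by $1$ changes $\Delta_*$ by a bounded factor. Regard $a_i$ and $b_i$ as functions of $N=2^{di}$, so that $a=(N/T)^{1/q}$. In (E2),
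\[
b=\min\{N^{-\nu/d},\,\sqrt K\,N^{-s/d}\}.
\]
In (E3), the logarithm of the quantity maximized in $b_i$ is linear in $j$ on $[i,di/d_a]$ and decreasing afterwards. Evaluating at the two endpoints gives
\[
b\asymp\max\big\{N^{-\frac{2\nu+d_c}{2d}},\,N^{-\nu/d_a}\big\}=N^{-1/\chi}.
\]
In both cases the displayed function of $N$ is decreasing and crosses $a$ at a point of $[1,T]$. Rounding this point to a power $2^{di}$ with $i\ge1$ changes both functions by bounded factors. Thus $\Delta_*$ is, up to constants, their common value $\Delta$ at the crossing, where $N=T\Delta^q$. Solving for $\Delta$ gives
\[
\Delta=\min\Big\{T^{-\frac{\nu}{q\nu+d}},\;K^{\frac{d}{2(qs+d)}}\,T^{-\frac{s}{qs+d}}\Big\}\quad\text{in (E2)},
\qquad\Delta=T^{-\frac1{q+\chi}}\quad\text{in (E3)}.
\]
Both corollaries now follow from Theorem~\ref{t:minimax}.
\end{proof}

\end{document}
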